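# Semidefiniteness and the Generic Convergence Rate of Successive Convex Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F\subset R^n$ be a nonempty compact set described by finitely many quadratic inequalities. The successive semidefinite programming (SDP) and linear programming (LP) relaxation methods of Kojima and Tunçel generate convex sets $C_0\supseteq C_1\supseteq\cdots$ converging to the convex hull of $F$. Assume that the Mangasarian–Fromovitz condition holds on $F$ and that $F$ lies in the interior of $C_0$. We prove that, for almost every linear objective function, the error of the $k$th upper bound

(a) decays geometrically in the SDP method, and

(b) has order exactly $1/k$ in the LP method, unless the maximizer is a vertex of the convex hull, in which case it decays geometrically.

Statement (b) remains true if the LP method may multiply any fixed number of valid linear inequalities and constraints. Both statements follow from a criterion for general cones of matrices containing the semidefinite cone. When a single constraint is active at the maximizer, we also find the exact ratio in (a) and the exact constant in (b). The latter is determined by an ellipsoid inscribed in the convex hull.

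**Key words.** successive convex relaxation, nonconvex quadratic optimization, semidefinite programming, reformulation-linearization technique, rate of convergence

**AMS subject classifications.** 52A27, 90C20, 90C22, 90C26

## 1. Introduction

We study upper bounds for the quadratic optimization problem

$$\text{maximize } c^Tx\quad\text{subject to } x\in F\equiv\{x\in R^n: p_i(x)\le 0,\ i=1,\dots,m\}.\tag{1.1}$$

Here each $p_i$ is a polynomial of degree at most two, and $F$ is nonempty and compact. Write $C_*$ for the convex hull of $F$ and $\zeta^*$ for the optimal value.

Kojima and Tunçel [11] extended the lift-and-project procedures of Lovász and Schrijver [15] to this setting. One starts from a compact convex set $C_0\supseteq F$. Given $C_k$, one multiplies pairs of linear inequalities valid for $C_k$, adds the constraints $p_i\le0$, replaces $xx^T$ by a matrix variable $X$, and projects onto the $x$-space. This is the successive LP relaxation method. The successive SDP relaxation method also requires $X-xx^T$ to be positive semidefinite. Both converge to $C_*$, so the error

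$$\epsilon_k\equiv\max\{c^Tx:x\in C_k\}-\zeta^*$$

tends to zero. We call the convergence *linear* if $\epsilon_k=O(\theta^k)$ for some $\theta<1$.

The convergence theorems of [11] do not distinguish the two methods. That paper also gives an example in which even the strongest SDP variant has an error of order at least $1/k$. Its last section raises two questions.

(Q1) On which sets is the SDP method significantly better than the LP method, and on which are they comparable?

(Q2) Which invariants of the input describe the rate of convergence?

Kojima and Takeda [10] gave worst-case iteration bounds that grow like a power of the inverse accuracy. Discretized variants were studied in [12] and finite termination in [13]. For the strength and exactness of a single SDP or LP relaxation, see [1, 9, 17]. For rank bounds in the 0-1 case, see [19].

The closest results in spirit concern hierarchies that raise the degree instead of iterating. Lasserre [14] showed that LP hierarchies built from products of constraints are in general not exact at any level. Nie [16] showed that the moment hierarchy is generically exact at some level. Neither result gives a rate for the methods of [11], which use one small matrix variable and renew their inequalities at every step.

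We answer (Q1) and (Q2) for generic objective functions. Suppose that Lagrange multipliers exist at the maximizers of linear functions over $F$. Then the SDP method converges linearly for almost every $c$. The slow example of [11] is thus due to an exceptional objective function.

The LP method behaves differently. Under the assumptions in the abstract, it converges linearly for almost every $c$ if and only if $C_*$ is a polytope. Otherwise there is an open set of objectives on which accuracy $\epsilon$ takes $\Theta(1/\epsilon)$ LP iterations, against $O(\log(1/\epsilon))$ SDP iterations. Higher levels of the reformulation-linearization technique [18] do not remove this gap. All constants depend on the instance, and we make no claim of polynomial complexity in $n$.

Informally, the mechanism is as follows. As $c$ varies, the maximizer moves along a manifold. At depth $\Delta$ below the boundary of $C_k$, products of linear inequalities allow $X-xx^T$ to have size $\sqrt\Delta$ in the directions tangent to this manifold. The constraints, aggregated with their multipliers, are strictly convex in exactly these directions. A negative tangential block can therefore hide a violation of size $\sqrt\Delta$, and an error $\epsilon$ decreases only by about $\epsilon^2$. Semidefiniteness excludes such a block.

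Several of our tools are borrowed. The generic local structure in section 4 is of the kind established by Bolte, Daniilidis, and Lewis [4]. The comparison of $C_k$ with smooth test functions follows the approach of Barles and Souganidis [2] to monotone schemes. The lower bound uses Glaeser's inequality [8].

Section 2 contains the definitions and section 3 the main results. Section 4 describes the problem near a maximizer. We prove the upper bounds in section 5, and the lower bounds and exact rates in section 6. Section 7 gives examples.

## 2. Preliminaries

Let $\mathcal S^n$ and $\mathcal S^n_+$ denote the symmetric and the positive semidefinite $n\times n$ matrices, with $Q\bullet S=\operatorname{trace}(QS)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The quadratic part of $p_i$ is $x^TQ_ix$. The support functions of $C$, $C_k$, and $C_*$ are $h_C$, $h_k$, and $h$, so that $\epsilon_k=h_k(c)-h(c)$.

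### 2.1. Relaxation with a cone of matrices

We use the variable $S=X-xx^T$. Fix a closed convex cone $\mathcal K$ with $\mathcal S^n_+\subseteq\mathcal K\subseteq\mathcal S^n$. For a compact convex set $C$, let $\mathcal R(C)$ consist of those $x\in C$ for which some $S\in\mathcal K$ satisfies

$$p_i(x)+Q_i\bullet S\le0\quad(i=1,\dots,m),\tag{2.1}$$

$$\sigma(a)\sigma(b)+a^TSb\ge0\quad\forall a,b\in R^n,\qquad\text{where }\sigma(a)\equiv h_C(a)-a^Tx.\tag{2.2}$$

Condition (2.2) linearizes the products of two valid linear inequalities, which are called rank-2 inequalities in [11]. Since $\sigma$ is the support function of $C-x$, it implies

$$-Sa\in\sigma(a)(C-x)\quad\text{and}\quad |Sa|\le\sigma(a)\operatorname{diam}C\qquad\forall a\in R^n.\tag{2.3}$$

The set $\mathcal R(C)$ is compact and convex, contains $F\cap C$, and is monotone in $C$.

If a probability measure $\mu$ on $C$ satisfies $\int p_i\,d\mu\le0$ for all $i$, then its mean lies in $\mathcal R(C)$. This remains true for the strongest relaxation in [11], which linearizes every quadratic inequality valid for $C$.

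A *derivation* is a finite list of linear inequalities, each valid either for $C_0$ or for $\mathcal R(P)$, where $P$ is a polytope defined by some earlier members of the list. For a polytope, (2.2) reduces to the products of its defining inequalities. For $\mathcal K=\mathcal S^n_+$, each such step is therefore an ordinary SDP.

### 2.2. Products of more than two inequalities

Let $\ell\ge2$. Consider linear functionals $\mathbb E$ on polynomials such that

- $\mathbb E[1]=1$ and $\mathbb E[xx^T]-\mathbb E[x]\,\mathbb E[x]^T\in\mathcal K$;
- $\mathbb E[f_1\cdots f_\ell]\ge0$ whenever each $f_j$ is one of the $-p_i$ or is an affine function nonnegative on $C$.

Let $\mathcal R_\ell(C)$ be the closure of the set of their means $\mathbb E[x]$. The constant $1$ is an admissible factor, so $F\cap C\subseteq\mathcal R_\ell(C)\subseteq\mathcal R(C)$.

### 2.3. Regular objective vectors

Where $h$ is differentiable, $x(a)\equiv\nabla h(a)$ is the unique maximizer of $a^Tx$ over $C_*$, and it lies in $F$. We call $c\neq0$ *regular* if the following hold on some open neighborhood $\mathcal U$ of $c$.

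(R1) $h$ is $C^\infty$, and $H(a)\equiv\nabla^2h(a)$ has constant rank $d$.

(R2) The active set $I=\{i:p_i(x(a))=0\}$ does not depend on $a$.

(R3) There are continuous functions $\lambda_i\ge0$ with $a=\sum_{i\in I}\lambda_i(a)\nabla p_i(x(a))$.

For example, by standard sensitivity analysis [7], $c$ is regular if the maximizer is unique and satisfies linear independence, strict complementarity, and second-order sufficiency. In that case $d=n-|I|$.

The *Mangasarian–Fromovitz condition* at $x\in F$ asks for a vector $z$ with $\nabla p_i(x)^Tz<0$ for all $i$ active at $x$. It guarantees the existence of multipliers. By Sard's theorem, it holds throughout $F$ for almost every choice of the constant terms of the $p_i$.

**LEMMA 2.1.** *Suppose that every linear function has a maximizer over $F$ at which Lagrange multipliers exist. Then all $c$ outside a closed semialgebraic set of dimension less than $n$ are regular.*

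*Proof.* By semialgebraic choice [6], we can select a maximizer and its multipliers as semialgebraic functions of $a$. These functions, and hence $h$, are $C^\infty$ outside a closed semialgebraic set of dimension less than $n$ [3]. The rank of $H$ and the active set partition the rest into finitely many semialgebraic sets. Their boundaries also have dimension less than $n$, and we remove them. ∎

For regular $c$ and $a\in\mathcal U$, put

$$T(a)=\operatorname{range}H(a),\qquad A(a)=\tfrac12H(a)^+,\qquad Q(a)=\sum_{i\in I}\lambda_i(a)Q_i,$$

$$\mathcal K(a)=\{S\in\mathcal K:\operatorname{range}S\subseteq T(a)\},$$

where $H^+$ is the pseudoinverse. Let $N(a)$ be the orthogonal projector onto $T(a)^\perp$. The matrices $A(a)$ and $N(a)$ are continuous in $a$, and $A(a)$ is positive definite on $T(a)$. Homogeneity of $h$ gives $a\in T(a)^\perp$. We write $x^*,H,T,A,Q,N$ for the values at $c$.

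### 2.4. Two invariants

For $y\in R^n$ and $\Sigma\in\mathcal S^n$, consider the possibly degenerate ellipsoid

$$E(y,\Sigma)=\{x^*+(1+t)y+\Sigma A^{1/2}w:\ t^2+|w|^2\le1\},$$

which contains $x^*$. Define

$$\omega=\omega(c)=\max\{A\bullet\Sigma:\ -\Sigma\in\mathcal K(c),\ E(y,\Sigma)\subseteq C_*\}.\tag{2.4}$$

The feasible pairs $(y,\Sigma)$ are bounded, locally uniformly in $c$. Hence the maximum is attained and $\omega$ is upper semicontinuous.

For $\mathcal K=\mathcal S^n$, the number $\omega$ is the largest possible sum of the semiaxes of the equator $t=0$, measured in the metric $A$. It then depends only on $C_*$ and $c$.

When exactly one constraint is active, we also define

$$\rho=\sup\Big(\{0\}\cup\Big\{\frac{v^TQv}{c^Tv}:\ v\in C_*-x^*,\ v\ne0\Big\}\Big).\tag{2.5}$$

The denominators here are negative. We show in section 6.2 that $\rho$ is finite.

## 3. Main results

We consider the following method.

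**Successive Relaxation Method with the Cone $\mathcal K$.**

Step 0: Choose a compact convex set $C_0\supseteq F$, and set $k=0$.

Step 1: Set $C_{k+1}=\mathcal R(C_k)$.

Step 2: Increase $k$ by one and return to Step 1.

The choices $\mathcal K=\mathcal S^n_+$ and $\mathcal K=\mathcal S^n$ give the SDP method and the LP method of [11] with rank-2 inequalities. By [11, Theorem 7.1], the LP iterates decrease to $C_*$. By monotonicity, so do the iterates for every $\mathcal K$.

**THEOREM 3.1.** *Let $c$ be regular, and assume that*

$$A\bullet S>0\quad\text{for every nonzero }S\in\mathcal K(c).\tag{3.1}$$

*Then the convergence is linear. Moreover, as $\epsilon\downarrow0$, the inequality $c^Tx\le\zeta^*+\epsilon$ has a derivation of length $O(\log^{n-d+1}(1/\epsilon))$, in which each step uses a number of earlier inequalities bounded independently of $\epsilon$.*

Condition (3.1) always holds for $\mathcal K=\mathcal S^n_+$. For $\mathcal K=\mathcal S^n$ it holds exactly when $d=0$. Section 5.3 shows that the SDP method with spherical inequalities, the other variant in [11], also converges linearly at every regular $c$.

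**THEOREM 3.2.** *If $c$ is regular, then $\limsup_{k\to\infty}k\epsilon_k\le\omega^2$.*

**THEOREM 3.3.** *Let $c$ be regular, let $x^*\in\operatorname{int}C_0$, and let the Mangasarian–Fromovitz condition hold at $x^*$. Assume that there is a $C^\infty$ map $a\mapsto S(a)\in\mathcal K(a)$ near $c$ with $A\bullet S(c)<0$. Then*

$$\liminf_{k\to\infty}k\epsilon_k>0.$$

*The same holds if Step 1 uses $\mathcal R_\ell$ for any fixed $\ell\ge2$.*

**THEOREM 3.4.** *Let $n\ge2$, let $c$ be regular, let $x^*\in\operatorname{int}C_0$, and let exactly one constraint be active at $x^*$.*

(i) *The SDP method satisfies $\lim\epsilon_k^{1/k}=\rho/(1+\rho)$. The limit is unchanged if all quadratic valid inequalities for $C_k$ are used.*

(ii) *The LP method satisfies $\lim k\epsilon_k=\omega^2$.*

A *vertex* of $C_*$ is a point whose normal cone has nonempty interior.

**COROLLARY 3.5.** *Assume that the Mangasarian–Fromovitz condition holds on $F$ and that $F\subset\operatorname{int}C_0$. Each of the following holds for almost every $c$.*

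(i) *The SDP method converges linearly.*

(ii) *The LP method converges linearly if $x^*$ is a vertex of $C_*$, and has $\epsilon_k=\Theta(1/k)$ otherwise. The same holds with $\mathcal R_\ell$ in place of $\mathcal R$.*

(iii) *For a given semialgebraic cone $\mathcal K$, we have $\epsilon_k=\Theta(1/k)$ if $A\bullet S<0$ for some $S\in\mathcal K(c)$, and $\epsilon_k=o(1/k)$ otherwise.*

*Furthermore, the LP method converges linearly for almost every $c$ if and only if $C_*$ is a polytope.*

Part (i) needs only the hypothesis of Lemma 2.1. It therefore also covers equality constraints, written as pairs of inequalities, whenever multipliers exist.

## 4. Local structure at a regular objective vector

Throughout sections 4 to 6.3, $c$ is regular. By (R2) and (R3),

$$L_a(x)\equiv\sum_{i\in I}\lambda_i(a)p_i(x)=a^Tv+v^TQ(a)v,\qquad v=x-x(a).\tag{4.1}$$

Hence (2.1) implies

$$a^Tv+v^TQ(a)v\le-Q(a)\bullet S.\tag{4.2}$$

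**LEMMA 4.1.**

(i) *If $S\in\mathcal S^n$ has its range in $T(a)$, then $Q(a)\bullet S=A(a)\bullet S$. In particular, $Q(a)$ is positive definite on $T(a)$.*

(ii) *For all sufficiently small $\delta>0$, if $|a-c|\le\delta$, $e\in T(a)^\perp$, and $|e|\le\delta$, then $x(a+e)=x(a)$ and $T(a+e)=T(a)$.*

(iii) *The point $x^*$ is a vertex of $C_*$ if and only if $d=0$.*

*Proof.* (i) For any $e\in R^n$ we have $x(a+te)=x(a)+tH(a)e+O(t^2)$, and

$$a^Tx(a+te)=h(a+te)-te^T\nabla h(a+te)=h(a)-\tfrac{t^2}2e^TH(a)e+O(t^3).$$

By (R2), $L_a(x(a+te))=0$. Comparing terms of order $t^2$ in (4.1) gives $H(a)Q(a)H(a)=\frac12H(a)$, which proves (i).

(ii) By the constant rank theorem, we may shrink $\mathcal U$ so that $M=x(\mathcal U)$ is an embedded $d$-dimensional manifold with tangent space $T(a)$ at $x(a)$. Thus $T(a)$ depends only on $x(a)$.

The fiber of $x(\cdot)$ through $a$ is a closed submanifold of $\mathcal U$. Its tangent space at each of its points is the same subspace $T(a)^\perp$. Its component through $a$ is therefore open and closed in $(a+T(a)^\perp)\cap\mathcal U$. It suffices to choose $\delta$ so that the closed ball of radius $2\delta$ about $c$ lies in $\mathcal U$.

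(iii) The normal cone at $x^*$ lies in $T^\perp$ because $M\subseteq F$. By (ii), it contains a neighborhood of $c$ in $T^\perp$. ∎

**LEMMA 4.2.** *Let $\delta$ be as in Lemma 4.1. There are $\alpha,\delta_1>0$ with the following property. Suppose that $|a-c|\le\delta$, that $(x,S)$ satisfies (2.1), and that $v=x-x(a)$ has $|v|\le\delta_1$. Then some $a'\in a+T(a)^\perp$ with $|a'-a|\le\delta$ satisfies*

$$a^Tv+\tfrac\delta2|N(a)v|+\alpha|v|^2\le-Q(a')\bullet S.\tag{4.3}$$

*Proof.* Take $a'=a+\delta N(a)v/|N(a)v|$, or $a'=a$ if $N(a)v=0$. By Lemma 4.1, $x(a')=x(a)$. Also, $Q(a')$ is bounded and uniformly positive definite on $T(a')=T(a)$. Hence there are constants $\alpha,\beta>0$ with

$$v^TQ(a')v\ge\alpha|v|^2-\beta|N(a)v|^2.$$

Apply (4.2) at $a'$, and take $\delta_1=\delta/(2\beta)$. ∎

We also use the following consequence of compactness and uniqueness of the maximizers.

(L) If $|a_j-c|\le\delta$, $\operatorname{dist}(x_j,C_*)\to0$, and $a_j^Tx_j\ge h(a_j)$, then $x_j-x(a_j)\to0$.

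## 5. Proofs of Theorems 3.1 and 3.2

### 5.1. A contracting family of linear inequalities

Assume (3.1), and translate so that $x^*=0$. By Lemma 4.1(i) and compactness, there is $\beta'>0$ such that $Q\bullet S+\beta'\|SN\|>0$ for all $S\in\mathcal K$ with $\|S\|=1$. For small enough $\delta$, it follows that

$$-Q(a')\bullet S\le\beta'\|SN\|\qquad\forall S\in\mathcal K,\ |a'-c|\le2\delta.\tag{5.1}$$

Let $q=n-d\ge1$. Choose an orthogonal basis $b_1,\dots,b_q$ of $T^\perp$ with $|b_j|=\delta/\sqrt q$, and put

$$a(\tau)=c+\sum_j\tau_jb_j,\qquad\tau\in(-1,1)^q.$$

By Lemma 4.1(ii), $x(a(\tau))=0$. By (L), there is a polytope $P$ with $C_*\subset\operatorname{int}P$ such that $x\in P$ and $a(\tau)^Tx\ge0$ imply $|x|\le\delta_1$. Let $D=\operatorname{diam}P$. Lemma 4.2 and (5.1) give a constant $\kappa>0$ such that

$$a(\tau)^Tx+\max_j|b_j^Tx|\le\kappa\max_j|Sb_j|\tag{5.2}$$

whenever $x\in P$, $a(\tau)^Tx\ge0$, $S\in\mathcal K$, and (2.1) holds.

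We improve the bound in one direction by using the bounds in the directions on both sides of it. To close this recursion, we let the right-hand sides blow up at the boundary of the cube. Put

$$V(t)=\frac1{1-t^2},\qquad U(\tau)=\sum_jV(\tau_j).$$

Fix $0<\eta<\min\{1/50,\ 1/(280\kappa D)\}$ and let $\theta=1-\eta^2/q$. Consider the grid $\{\tanh(\eta i):i\in\mathbb Z\}^q$, in which each point has $2q$ neighbors.

**LEMMA 5.1.** *Let $\tau$ be a grid point and let $G>0$. Suppose that a compact convex set $C\subseteq P$ satisfies $a(\tau')^Tx\le GU(\tau')$ for $\tau'=\tau$ and for each neighbor $\tau'$ of $\tau$. Then $\mathcal R(C)$ satisfies $a(\tau)^Tx\le\theta GU(\tau)$.*

*Proof.* Suppose that $x\in\mathcal R(C)$, with matrix $S$, violates the conclusion. Put $\bar V=\max_jV(\tau_j)$ and $\Lambda=G\bar V^2$. The slack $s_0=GU(\tau)-a(\tau)^Tx$ lies in $[0,\eta^2G\bar V]$.

Let $\tau_j\pm t_j^\pm$ be the grid values adjacent to $\tau_j$. Let $s_j^\pm\ge0$ be the slacks at $x$ of the corresponding inequalities.

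Under the substitution $t=\tanh\varphi$ we have

$$\frac{dt}{d\varphi}=\frac1V,\qquad\Big|\frac{d\log V}{d\varphi}\Big|\le2,\qquad0\le\frac{dV'(t)}{d\varphi}\le8V^2.$$

Thus $V$ changes by a factor less than $2$ between adjacent grid values. It follows that $t_j^\pm\ge\eta/(2\bar V)$, and that $|V'(t)-V'(\tau_j)|\le32\eta\bar V^2$ on the two adjacent intervals. Consequently $s_0/t_j^\pm\le2\eta\Lambda$, and

$$\Big|\frac{s_j^\pm}{t_j^\pm}\mp\big(GV'(\tau_j)-b_j^Tx\big)\Big|\le34\eta\Lambda.$$

Since both slacks are nonnegative,

$$|GV'(\tau_j)-b_j^Tx|\le34\eta\Lambda,\qquad s_j^+/t_j^+\le68\eta\Lambda.$$

Apply (2.3) to $a(\tau)+t_j^+b_j$ and to $a(\tau)$, and subtract. This gives

$$|Sb_j|\le D(s_j^++s_0)/t_j^+\le70D\eta\Lambda.$$

The right side of (5.2) is therefore less than $\Lambda/4$.

If $\bar V\le2$, then $a(\tau)^Tx>\theta G\bar V\ge\Lambda/4$. If $\bar V>2$, an index $j$ attaining $\bar V$ has $|V'(\tau_j)|=2|\tau_j|\bar V^2\ge\bar V^2$. In that case $|b_j^Tx|\ge(1-34\eta)\Lambda\ge\Lambda/4$. Both cases contradict (5.2). ∎

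### 5.2. Proof of Theorem 3.1

Choose $k_0$ with $C_{k_0}\subset\operatorname{int}P$. Since $U\ge1$, there is $G>0$ such that $a(\tau)^Tx\le GU(\tau)$ on $C_0$ for all $\tau$. By Lemma 5.1 and induction,

$$a(\tau)^Tx\le\theta^kGU(\tau)\quad\text{on }C_{k_0+k}$$

for every grid point $\tau$. Taking $\tau=0$ gives $\epsilon_{k_0+k}\le qG\theta^k$.

This last bound depends on $O(k^{q+1})$ applications of Lemma 5.1. Each uses the inequalities of $P$ and $2q+1$ others. It remains to show that the inequalities of $P$ have derivations, since their length is then independent of $\epsilon$.

We show by induction on $k$ that every linear inequality holding strictly on $C_k$ has a derivation. This is clear for $k=0$. By (2.3), the matrices $S$ stay bounded when $C$ does, so $\mathcal R$ is upper semicontinuous in the Hausdorff metric. An inequality that holds strictly on $\mathcal R(C_k)$ therefore holds on $\mathcal R(P')$ for some polytope $P'$ containing $C_k$ in its interior. The inequalities of $P'$ have derivations by induction. ∎

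### 5.3. Spherical inequalities

The spherical SDP method of [11] replaces (2.2) by the linearizations of all inequalities defining balls that contain $C_k$. Its iterates decrease to $C_*$ by [11, Theorem 3.1].

**PROPOSITION 5.2.** *The spherical SDP method converges linearly at every regular $c$.*

*Proof.* Let $x^*=0$. Choose $\alpha'\in(0,\alpha]$ so small that $\phi(x)=c^Tx+\alpha'|x|^2$ is negative on $\{x\in C_*:|x|\ge\delta_1\}$. Put $g_k=\max_{C_k}\phi\ge\epsilon_k$.

For large $k$, a maximizer $x$ of $\phi$ over $C_{k+1}$ satisfies $|x|\le\delta_1$. Let $S\succeq0$ be its matrix. Lemma 4.2 gives $g_{k+1}\le\kappa'\operatorname{trace}S$ for a constant $\kappa'$. Linearizing the spherical inequality $\phi\le g_k$ gives $g_{k+1}+\alpha'\operatorname{trace}S\le g_k$. Hence $(1+\alpha'/\kappa')g_{k+1}\le g_k$. ∎

### 5.4. Proof of Theorem 3.2

Let $\Omega>\omega^2$. Choose $r\in(0,\delta]$ such that $\omega(a)^2<\Omega$ whenever $|a-c|\le r$. Define

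$$w(a)=1-\frac{|a-c|^2}{r^2},\qquad G_k=\max_{|a-c|\le r}w(a)\big(h_k(a)-h(a)\big).$$

Then $\epsilon_k\le G_k$ and $G_k\downarrow0$. We may assume that all $G_k$ are positive. We claim that

$$G_k-G_{k+1}\ge G_{k+1}^2/\Omega\quad\text{for all large }k.\tag{5.3}$$

The claim implies $1/G_{k+1}-1/G_k\ge1/(\Omega+G_{k+1})$. Hence $\limsup kG_k\le\Omega$, and the theorem follows.

Suppose that (5.3) fails along a subsequence. We suppress the index $k$ on $G=G_{k+1}$ and on the following objects. Choose $a$ attaining $G$, and choose $x\in C_{k+1}$, with matrix $S$, such that $a^Tx=h_{k+1}(a)$. Put $w=w(a)>0$ and $u=a^Tx-h(a)=G/w$.

On the open ball, the function $\phi(b)=h(b)+G/w(b)$ satisfies $\phi(b)\ge b^Tx$, with equality at $a$. Therefore $x=\nabla\phi(a)$, that is,

$$x-x(a)=-\frac uw\nabla w(a).\tag{5.4}$$

By (L), this vector tends to zero, and so does $u$.

Let $\sigma(b)=h_k(b)-b^Tx$. If $|e|\le rw/8$, then $w(a+e)\ge w/2$. The definition of $G_k$ and the failure of (5.3) then give

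$$\sigma(a+e)\le\frac{u^2w^2}{\Omega\,w(a+e)}+\phi(a+e)-\phi(a)-e^T\nabla\phi(a).\tag{5.5}$$

On this set $\|\nabla^2\phi\|=O(1+u/w^2)$. Applying (2.3) to $a+e$ and to $a$, we obtain

$$\|S\|=O\Big(\frac{u^2w}s+\Big(1+\frac u{w^2}\Big)s\Big)\qquad\text{uniformly for }0<s\le rw/8.\tag{5.6}$$

We first show that $w$ stays away from zero. Otherwise pass to a subsequence with $w\to0$. Then $|\nabla w(a)|\to2/r$, so $u/w\to0$ by (5.4). Lemma 4.2 gives $u=O(\|S\|)$. For a fixed $B>0$, take $s=Buw$ in (5.6), which is allowed for large $k$. Dividing by $u$ yields

$$1\le\kappa''\,(1/B+Bw+Bu/w),$$

with $\kappa''$ independent of $B$ and $k$. For $B>\kappa''$ this fails in the limit.

We may thus assume that $a\to\bar a$ with $w(\bar a)>0$. Put $\eta=u/\sqrt\Omega$. For each fixed $e$, (5.5) and $w\le1$ give

$$\sigma(a+\eta e)\le\eta^2\big(1+\tfrac12e^TH(\bar a)e+o(1)\big).$$

By (5.6) and (2.3), $\|S\|=O(\eta)$ and $|Sa|=O(\eta^2)$. Pass to a subsequence on which

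$$-S/\eta\to\Sigma\in-\mathcal K,\qquad-Sa/\eta^2\to2y.$$

Apply the inclusion in (2.3) to $a+\eta e$, divide by $\eta^2$, and take the limit. Since $C_k-x$ is convex and contains $0$, we get

$$x(\bar a)+\frac{2y+\Sigma e}{1+\frac12e^TH(\bar a)e}\in C_*\qquad\forall e\in R^n.\tag{5.7}$$

As $C_*$ is bounded, $\Sigma$ vanishes on $T(\bar a)^\perp$. Thus $-\Sigma\in\mathcal K(\bar a)$.

Now substitute $e=2A(\bar a)^{1/2}v$ with $v\in T(\bar a)$. The fraction in (5.7) becomes

$$\Big(1+\frac{1-|v|^2}{1+|v|^2}\Big)y+\Sigma A(\bar a)^{1/2}\frac{2v}{1+|v|^2}.$$

This is the stereographic parametrization of a sphere, and the omitted pole corresponds to $x(\bar a)\in C_*$. By convexity, $(y,\Sigma)$ is feasible in (2.4) at $\bar a$.

Finally, $x-x(a)=O(u)$ by (5.4). Dividing (4.2) by $\eta$ and taking the limit gives

$$\sqrt\Omega\le Q(\bar a)\bullet\Sigma=A(\bar a)\bullet\Sigma\le\omega(\bar a).$$

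This contradicts the choice of $r$. ∎

## 6. Proofs of Theorems 3.3 and 3.4 and Corollary 3.5

### 6.1. Proof of Theorem 3.3

By monotonicity, it suffices to treat $\mathcal R_\ell$. We push a piece of the manifold of maximizers outward by an amount $g$. We then show that one iteration pushes it back by only $O(g^2)$.

*The construction.* Scale a Mangasarian–Fromovitz vector $z$ so that all $p_i$ are negative on a closed ball $\mathcal B$ with center $x^*+z$ and radius $3\nu>0$.

Identify $T$ with $R^d$, and put $\xi(u)=x(c+u)$ for $u\in T$, $|u|\le2u_0$. For small $u_0$, the derivative $\xi'(u)$ is an isomorphism onto $T(c+u)$. Hence there is a smooth symmetric $d\times d$ matrix $W(u)$ with

$$2\,\xi'(u)W(u)\xi'(u)^T=S(c+u).$$

Let $\chi\ge0$ be smooth, with support in $\{|u|\le u_0\}$ and $\chi(0)=1$. Define the differential operator $\mathcal D\varphi=\chi\,W\bullet\nabla^2\varphi$. It satisfies

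$$\mathcal D(\varphi\psi)=\varphi\,\mathcal D\psi+\psi\,\mathcal D\varphi+2\chi\,\nabla\varphi^TW\nabla\psi.\tag{6.1}$$

For small $g>0$ and $0\le t\le t_0$, put

$$\xi_t=\xi+tz,\qquad m_t=\xi_t+g\mathcal D\xi,\qquad\Gamma_t=\{m_t(u):|u|\le2u_0\}.$$

By (R2), for $i\in I$,

$$-p_i\circ\xi_t=t\,\big[-\nabla p_i(\xi)^Tz-t\,z^TQ_iz\big].$$

Take $u_0$ and $t_0$ so small that these brackets, and the functions $-p_i\circ\xi_t$ for $i\notin I$, exceed a positive constant. Their derivatives are bounded. For all small $g$ we therefore have

$$(1+g\mathcal D)(-p_i\circ\xi_t)\ge0\qquad(i=1,\dots,m).\tag{6.2}$$

We also choose these parameters so small that $\Gamma_0\subseteq C_0$ and $|m_t-x^*|\le\nu$.

*Claim.* There is $\kappa>0$ such that, for all small $g$ and all $t\in[0,t_0]$,

$$F\cup\Gamma_t\subseteq C\quad\Longrightarrow\quad\Gamma_{t+\kappa g^2}\subseteq\mathcal R_\ell(C).\tag{6.3}$$

Fix $u$, and define a linear functional by

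$$\mathbb E_0[f]=\big((1+g\mathcal D)(f\circ\xi_t)\big)(u).$$

Its mean is $m_t(u)$. By (6.1), its covariance matrix is

$$g\chi(u)S(c+u)-g^2\,\mathcal D\xi(u)\,\mathcal D\xi(u)^T.\tag{6.4}$$

Let $f_1,\dots,f_\ell$ be admissible factors, none identically zero. Each affine factor valid for $C$ is nonnegative on $\mathcal B\subseteq F$, and we scale it to have value $1$ at the center. Its gradient then has norm at most $1/(3\nu)$. All constants below are thus independent of the factors, and of $C$, $t$, $u$, and $g$.

Put $\psi_j=(1+g\mathcal D)(f_j\circ\xi_t)$. These functions are nonnegative on the ball of radius $2u_0$. For $f_j=-p_i$ this is (6.2), and for the other factors it holds because $\psi_j=f_j\circ m_t$ and $\Gamma_t\subseteq C$.

The $\psi_j$ have bounded $C^2$ norms, so Glaeser's inequality gives

$$|\nabla\psi_j|^2\le\kappa_1\psi_j\quad\text{on the support of }\chi.$$

Indeed, this follows from Taylor's formula after a step $-\nabla\psi_j/B$, with $B$ a large constant.

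Let $\Psi=\prod_j\psi_j(u)$. By (6.1),

$$\mathbb E_0[f_1\cdots f_\ell]=\Psi+g\chi\sum_{i\ne j}\nabla\psi_i^TW\nabla\psi_j\prod_{l\ne i,j}\psi_l+O(g^2).$$

Each term of the sum is $O(\sqrt\Psi)$. Completing the square gives

$$\mathbb E_0[f_1\cdots f_\ell]\ge\Psi-\kappa_2g\sqrt\Psi-\kappa_2g^2\ge-\kappa_3g^2.\tag{6.5}$$

Let $\mu$ be the uniform probability measure on the ball of radius $\nu$ about $m_t(u)+z$. This ball lies within $2\nu$ of the center of $\mathcal B$. Every factor exceeds a positive constant on it, so $\int f_1\cdots f_\ell\,d\mu\ge\kappa_4>0$. Set

$$\mathbb E[f]=(1-\kappa g^2)\,\mathbb E_0[f]+\kappa g^2\int f\,d\mu.$$

For $\kappa\ge\kappa_3/\kappa_4$ and $\kappa g^2\le1$, (6.5) shows that $\mathbb E$ is nonnegative on all admissible products.

The covariance matrix of $\mathbb E$ is the sum of $(1-\kappa g^2)$ times (6.4), $\kappa g^2$ times the covariance of $\mu$, and a positive semidefinite matrix. The covariance of $\mu$ is a fixed positive multiple of the identity. For large $\kappa$ it absorbs the last term in (6.4), so the sum lies in $\mathcal K$. The mean of $\mathbb E$ is $m_t(u)+\kappa g^2z$. This proves (6.3).

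*Conclusion.* Apply $\mathcal D$ at $u=0$ to the identity $L_c\circ\xi=0$. By (4.1), (6.1), and Lemma 4.1(i),

$$c^T\mathcal D\xi(0)=-A\bullet S(c)>0.$$

Fix $\gamma>0$. For large $k$, take $g=\gamma/k$. Then $k\kappa g^2\le t_0$, and (6.3) gives $\Gamma_{k\kappa g^2}\subseteq C_k$. Evaluating the objective at $u=0$ yields

$$k\epsilon_k\ge\gamma\,|A\bullet S(c)|-\kappa\gamma^2|c^Tz|.$$

The right side is positive for small $\gamma$. ∎

### 6.2. Proof of Theorem 3.4(i)

Let $x^*=0$. By (R3) and Lemma 4.1(ii), all vectors of $T^\perp$ near $c$ are multiples of the one active gradient. Hence $T=c^\perp$. It follows that $v^TQv\ge-\beta(c^Tv)^2$ for some $\beta$ and all $v$. In particular,

$$v^TQv/c^Tv\le\beta|c^Tv|\quad\text{whenever }c^Tv<0,\tag{6.6}$$

so $\rho$ is finite.

*Upper bound.* Let $x\in C_{k+1}$, with matrix $S\succeq0$, satisfy $c^Tx=\epsilon_{k+1}$. Put $\Delta=\epsilon_k-\epsilon_{k+1}=\sigma(c)$. By (4.2),

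$$\epsilon_{k+1}(1-\beta\epsilon_{k+1})\le-Q\bullet S.$$

If $Sc=0$, the right side is nonpositive by Lemma 4.1(i).

Otherwise (2.3) gives $Sc=-\Delta v$ with $v\in C_k-x$. Here $c^Tv<0$, because $c^TSc>0$. The matrix $S-Scc^TS/(c^TSc)$ is positive semidefinite and has its range in $T$. Therefore

$$-Q\bullet S\le\Delta\,v^TQv/c^Tv.$$

As $k\to\infty$, all limit points of $v$ lie in $C_*$. By continuity at nonzero limit points, and by (6.6) at zero, the quotient is at most $\rho+o(1)$. In both cases $\epsilon_{k+1}\le(\rho+o(1))(\epsilon_k-\epsilon_{k+1})$. Hence $\limsup\epsilon_k^{1/k}\le\rho/(1+\rho)$.

*Lower bound.* We may assume $\rho>0$. Let $0<\rho'<\rho$, and choose $v\in C_*\setminus\{0\}$ with $v^TQv\le\rho'c^Tv$. Suppose that $-tv\in C_k$ for a small $t>0$. Put

$$t'=\frac{\rho't}{1+\rho'+t},\qquad\pi=\frac{t'}{\rho'}.$$

The measure with mass $\pi$ at $v$ and mass $1-\pi$ at $-tv$ has mean $-t'v$. Its integral of $L_c$ is at most $-t'c^Tv+\pi v^TQv\le0$. The integrals of the inactive constraints are negative for small $t$. Thus $-t'v\in C_{k+1}$, even if all quadratic valid inequalities are used.

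Since $0\in\operatorname{int}C_0$, we can start this recursion. It gives $\liminf\epsilon_k^{1/k}\ge\rho'/(1+\rho')$. Let $\rho'\uparrow\rho$. ∎

### 6.3. Proof of Theorem 3.4(ii)

Again let $x^*=0$, and recall that $T=c^\perp$. By Theorem 3.2, it suffices to prove $\liminf k\epsilon_k\ge\Omega$ whenever $0<\Omega<\omega^2$. Choose $\vartheta\in(0,1)$ with $\sqrt\Omega<\vartheta^2\omega$.

*The ellipsoid.* Let $(y,\Sigma)$ attain (2.4), and put $s=-c^Ty$. Then $s>0$. Otherwise the ellipsoid would lie in the optimal face $\{0\}$, and $\omega$ would vanish.

The matrix $H$ is positive definite on $y^\perp$. For $a$ in the hyperplane $\Pi=c+y^\perp$, let $J_a$ be the projector onto $y^\perp$ along $a$, and define

$$\psi_a(b)=b^Ty+\sqrt{(b^Ty)^2+|A^{1/2}\Sigma J_ab|^2}\ \ge0.$$

Since $\Sigma c=0$, the function $\psi_c$ is the support function of $E(y,\Sigma)$. Thus $\psi_c\le h$.

For $e\in y^\perp$ write $\hat e=(H/2)^{1/2}e$, so that $\Sigma e=2\Sigma A^{1/2}\hat e$. Comparing the second-order terms of $\psi_c$ and $h$ at $c$ gives

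$$|A^{1/2}\Sigma e|^2\le2s|\hat e|^2\qquad\forall e\in y^\perp.\tag{6.7}$$

*The test function.* Fix $\vartheta_1\in(\vartheta,1)$. Choose $r_1>0$ such that $H(b)-\vartheta_1H$ is positive definite on $y^\perp$ for all $b\in\Pi$ with $|b-c|\le2r_1$.

Let $r\le r_1/2$ be small. Let $\chi_0:\Pi\to[0,1]$ be smooth, with $\chi_0(c)=1$ and support within $r$ of $c$. Extend $\chi=\chi_0^2$ to be positively homogeneous of degree one. We claim that, for all small $\gamma>0$,

$$h_k\ge h+(\gamma+\gamma^2/\Omega)\chi\ \text{ on }\Pi\quad\Longrightarrow\quad h_{k+1}\ge h+\gamma\chi\ \text{ on }\Pi.\tag{6.8}$$

In what follows we first take $r$ small, and then $\gamma$ small.

Let $a\in\Pi$ with $\chi(a)>0$, and define

$$x=x(a)+\gamma\nabla\chi(a),\qquad\eta=\gamma\sqrt{\chi(a)/\Omega},\qquad S=-\eta J_a^T\Sigma J_a+\frac{2\eta^2}syy^T.$$

Euler's identity gives $a^Tx=h(a)+\gamma\chi(a)$. To prove (6.8), it is thus enough to show that $x\in\mathcal R(C_k)$, with the matrix $\vartheta^2S$.

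*The slacks.* Call $b$ *near* if $b=a+e$ with $e\in y^\perp$ and $|e|\le r_1$. Call a unit vector *far* if it is not a positive multiple of a near vector. Let $\sigma(b)=h_k(b)-b^Tx$.

For near $b$, the Taylor remainder of $h+\gamma\chi$ at $a$ is at least $\vartheta_1|\hat e|^2$. Since $\chi_0$ is Lipschitz, we also have $\chi(a+e)\ge\vartheta\chi(a)-O(|e|^2)$. The hypothesis of (6.8) therefore gives

$$\sigma(a+e)\ge\vartheta(\eta^2+|\hat e|^2).\tag{6.9}$$

The far vectors lie in a compact set that is independent of $r$ and $\gamma$ and excludes $c/|c|$. The normal cone of $C_*$ at $0$ is the ray through $c$, so $h$ has a positive minimum on this set. As $r$ and then $\gamma$ become small, $x\to0$ and $\psi_a\to\psi_c$ uniformly on unit vectors. Since $h_k\ge h\ge\psi_c$, there is a constant $\sigma_0>0$ such that

$$\sigma(b)\ge\max\{\sigma_0,\ \vartheta\psi_a(b)\}\quad\text{for all far }b.\tag{6.10}$$

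In particular $\sigma\ge0$ everywhere, so $x\in C_k$.

*Condition (2.2).* By homogeneity and symmetry there are three cases.

If $b$ and $b'$ are both far, the condition follows from (6.10) and $S\to0$.

If $b=a+e$ is near and $b'$ is far, the Cauchy–Schwarz inequality gives

$$-b'^TSb=2\eta^2\,b'^Ty+2\eta\,\hat e^TA^{1/2}\Sigma J_ab'\le(\eta^2+|\hat e|^2)\,\psi_a(b')\le\frac{\sigma(b)\sigma(b')}{\vartheta^2}.$$

Here we wrote $2\eta^2=(\eta^2+|\hat e|^2)+(\eta^2-|\hat e|^2)$, and used that the vector $(\eta^2-|\hat e|^2,\ 2\eta\hat e)$ has length $\eta^2+|\hat e|^2$.

If $b=a+e$ and $b'=a+e'$ are both near, put $t=|\hat e|\,|\hat e'|$. By (6.7), $|e'^T\Sigma e|\le2\sqrt{2s}\,t$. Together with (6.9), this gives

$$\sigma(b)\sigma(b')+\vartheta^2b'^TSb\ge\vartheta^2\big(t^2-2\sqrt{2s}\,\eta t+2s\eta^2\big)\ge0.$$

*Condition (2.1).* The inactive constraints hold by continuity. For the active one, note that $|\nabla\chi(a)|^2=O(\chi(a))$ and $\gamma\chi(a)\le\sqrt\Omega\,\eta$. By (4.1),

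$$L_a(x)+\vartheta^2Q(a)\bullet S\le\eta\Big(\sqrt\Omega-\vartheta^2\,Q(a)\bullet J_a^T\Sigma J_a+O(\gamma)\Big).$$

At $a=c$, the inner product on the right equals $\omega$. The right side is therefore negative for small $r$ and $\gamma$. As $L_a$ is a positive multiple of the active constraint, (6.8) is proved.

Since $0\in\operatorname{int}C_0$, we have $h_0\ge h+\gamma_0\chi$ on $\Pi$ for some small $\gamma_0>0$. Define $\gamma_{k+1}>0$ by $\gamma_k=\gamma_{k+1}+\gamma_{k+1}^2/\Omega$. Then $k\gamma_k\to\Omega$, and (6.8) gives $\epsilon_k\ge\gamma_k$. ∎

### 6.4. Proof of Corollary 3.5

By Lemma 2.1, the regular vectors contain an open dense semialgebraic set $\mathcal O$ of full measure. Part (i) follows from Theorem 3.1.

For (ii), use Lemma 4.1(iii). If $d=0$, Theorem 3.1 applies. If $d\ge1$, apply Theorem 3.2, and apply Theorem 3.3 with $S(a)=-H(a)$, for which $A\bullet S(c)=-d/2$. The upper bounds pass to $\mathcal R_\ell$ by monotonicity.

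For (iii), consider the set of $a\in\mathcal O$ for which $A(a)\bullet S<0$ for some $S\in\mathcal K(a)$. This set is semialgebraic. Almost every point of it has a neighborhood on which such an $S$ can be selected smoothly, and there Theorems 3.2 and 3.3 apply. At the other points of $\mathcal O$ outside this set we have $\omega=0$, and Theorem 3.2 gives $\epsilon_k=o(1/k)$.

Finally, if $C_*$ is a polytope, then $d=0$ on $\mathcal O$. Conversely, if $d=0$ on $\mathcal O$, then $x(\cdot)$ is constant on each of the finitely many components of $\mathcal O$. In that case $h$ is the maximum of finitely many linear functions. So if $C_*$ is not a polytope, then $d\ge1$ on a nonempty open set, on which $\epsilon_k=\Theta(1/k)$. ∎

## 7. Further discussions and examples

### 7.1. Two examples with explicit rates

Let $F=\{x\in[0,2]^2:x_1x_2\ge1\}$, $C_0=[0,2]^2$, and $c=(-1,-1)$. Then $x^*=(1,1)$ and $v^TQv=-v_1v_2$. The quotient in (2.5) is $v_1v_2/(v_1+v_2)$, so $\rho=1/2$.

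By symmetry and convexity, an optimal ellipse in (2.4) has its center at $(1+t,1+t)$. Let $(s,-s)$ be its equatorial semiaxis, whose length in the metric $A$ is $|s|$. The ellipse lies above the hyperbola exactly when $s^2\le t$. It satisfies the upper bounds $x_i\le2$ exactly when $s^2\le1-2t$. Hence $\omega^2=1/3$, and

$$\epsilon_k=3^{-k+o(k)}\ \text{ for the SDP method},\qquad\epsilon_k\sim\frac1{3k}\ \text{ for the LP method}.$$

Next let $F=\{x:1/4\le|x|^2\le1\}\subset\operatorname{int}C_0$, with $n\ge2$ and $|c|=1$. The optimal ellipsoid is the unit ball, and $A$ is half the projector onto $c^\perp$. The LP method therefore has $\epsilon_k\sim(n-1)^2/(2k)$.

### 7.2. How much semidefiniteness is needed

If every singular matrix in $\mathcal K$ is positive semidefinite, then (3.1) holds at every regular $c$, because $T\subseteq c^\perp$.

Suppose instead that the interior of $\mathcal K$ contains a singular matrix $S$ with a negative eigenvalue. Choose $c\neq0$ with $Sc=0$, and choose $B\succ0$ with $B\bullet S<0$. Let $F=\{x:x^TBx\le1\}\subset\operatorname{int}C_0$.

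Every $a\ne0$ is then regular, $T(a)=a^\perp$, and $Q(a)$ is a positive multiple of $B$. Theorem 3.3 applies with $S(a)=(\mathrm{Id}-N(a))\,S\,(\mathrm{Id}-N(a))$. Thus $\epsilon_k=\Theta(1/k)$ for all objectives near $c$.

This covers the cone that requires only the $j\times j$ principal submatrices to be positive semidefinite, for any $j\le n-2$. To obtain $S$, take a generic orthogonal projector of rank $n-2$ and make one zero eigenvalue slightly negative.

### 7.3. The hypotheses for linear convergence

An exceptional set of objectives cannot be avoided. The example in [11, section 8.3] satisfies the Mangasarian–Fromovitz condition, yet has $\epsilon_k=\Omega(1/k)$ for $c=(0,1)$. That objective has three maximizers.

Nor can the existence of multipliers be dropped. The quadratic and linear inequalities

$$x_1^2\le2x_2^2,\qquad\pm x_2\le x_2^2,\qquad-1\le x_1\le1\pm2x_2$$

define $F=\{(0,0),(-1,1),(-1,-1)\}$. Let $0\in\operatorname{int}C_0$.

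For small $t>0$, place mass $1-t^2$ at $(t,0)$ and mass $t^2/2$ at each of $(-1,\pm1)$. All constraints hold in expectation, and the mean is $(t-t^2-t^3,0)$. Hence the SDP method has $\epsilon_k=\Omega(1/k)$ on the whole open set $\{c:c_1>|c_2|\}$.

## 8. Concluding remarks

For a generic objective function and under a constraint qualification, the rate is governed by the part of the matrix cone that is supported on the tangent space of the manifold of maximizers. If that part certifies strict convexity of the aggregated constraints, the convergence is linear. If it contains a matrix that contradicts convexity, the error has order $1/k$ under the assumptions of Corollary 3.5. For the LP method, the second case occurs at almost every objective that is not maximized at a vertex.

Several questions remain open. We have found the exact constants only for one active constraint. In the borderline case, where $A\bullet S\ge0$ on $\mathcal K(c)$ but (3.1) fails, we know only that $\epsilon_k=o(1/k)$. The short derivations in Theorem 3.1 use the space $T^\perp$ at the maximizer, so they prove the existence of certificates and do not yet give an algorithm. Finally, our lower bounds concern methods that preserve all of $F$. They say nothing about branching or about cuts based on the value of an incumbent solution.
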